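# Tight approximation ratios of pivot algorithms for bucket orders

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximation algorithms, Lower bounds, Randomized algorithms, Ranking

**Abstract.** We determine the expected approximation ratio of the Bucket Pivot Algorithm for every threshold $0<\beta<\frac12$. In particular, its known guarantees, 9 in general and 5 under the triangle inequality, are tight. We then show that the best ratios attainable by pivot algorithms that read only the rows of their pivots are exactly 5 and 3. One algorithm attains both. The ratio 3 is impossible if pivots are uniform and each entry is rounded by a distribution that depends only on that entry.

## 1. Introduction and problem definition

Let $M$ be a set of $m$ items. A *pair order matrix* $C$ has entries in $[0,1]$ and satisfies $C(u,v)+C(v,u)=1$. We use its signed form $x_{uv}=2C(u,v)-1$, so that $x_{uv}=-x_{vu}\in[-1,1]$. The *triangle inequality* $C(u,v)\le C(u,w)+C(w,v)$ then says that $|x_{uv}+x_{vw}+x_{wu}|\le1$ for all triples.

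A *bucket order* is an ordered partition of $M$. Its signed matrix $y$ has $y_{uv}=1$, $0$ or $-1$ according as the bucket of $u$ precedes, equals or follows that of $v$. A vector $(y_{uv},y_{vw},y_{wu})\in\{-1,0,1\}^3$ describes a bucket order exactly when it is zero or contains both $1$ and $-1$.

**Problem OPTIMAL-BUCKET-ORDER.** Given $x$, find a bucket order $y$ of minimum cost $\|y-x\|=\sum_{\{u,v\}}|y_{uv}-x_{uv}|$.

This cost equals the $L_1$ distance between the unsigned matrices. The *ratio* of a randomized algorithm is the least $\alpha$ such that its expected cost is always at most $\alpha$ times the optimum.

A *pivot algorithm*, called on $V\subseteq M$, chooses a pivot $p\in V$ and reads the entries $x_{pu}$ for $u\in V$. It gives each item a label $\ell_u\in\{-1,0,1\}$, with $\ell_p=0$, and thereby splits $V$ into sets $L$, $S$ and $R$, respectively. The set $S$ becomes a bucket, placed between the results of recursive calls on $L$ and $R$. All choices may be randomized and may depend arbitrarily on the entries read so far. No other entries are read.

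The problem is NP-hard, and Gionis et al. [8] proposed the Bucket Pivot Algorithm for it. Ukkonen et al. [11] proved that with threshold $\beta=\frac14$ its ratio is at most 9, and at most 5 under the triangle inequality. They left open whether these bounds are tight. Later work has concentrated on heuristics and integer programming [4,5,9]. We prove the following exact ratios.

| Algorithm | All inputs | Triangle inequality |
|---|---|---|
| Bucket Pivot, $0<\beta<\frac12$ | $1+\max\{\frac1\beta,\frac4{1-2\beta}\}$ | $1+\max\{\frac1\beta,\frac2{1-2\beta}\}$ |
| Bucket Pivot, $\beta=\frac14$ | 9 | 5 |
| Bucket Pivot, best $\beta$ | 7 | 5 |
| Best pivot algorithm | **5** | **3** |

The last entry takes the most work. The usual way to improve a pivot algorithm is to draw each label from a distribution determined by a single entry or LP value [1,2,6]. We show that such rules, applied to $x$ with uniform pivots, have ratio greater than 3.05, however the labels are correlated. Our optimal algorithm also counts how many doubtful items are about to join the pivot's bucket.

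The analysis by triangles is due to Ailon et al. [2], and comparing the output with a fixed reference order follows Ailon and Mohri [3]. Two of our examples adapt known ones for correlation clustering: a clique minus an edge [2] and a clique minus a perfect matching [7]. Our lower bounds concern pivot algorithms and are not hardness results for the problem. For the related problem of fitting a total order, an approximation scheme is known [10].

## 2. The Bucket Pivot Algorithm and its exact ratio

Fix a reference bucket order $z$ and a number $\alpha\ge1$. For a pair $e$, oriented either way, put
$$\delta_e=|z_e-x_e|,\qquad h_e(r)=|r-x_e|-\alpha\delta_e .$$
The output $y$ satisfies $\sum_e h_e(y_e)=\|y-x\|-\alpha\|z-x\|$. A call *settles* a pair $uv$ of its items unless $\ell_u=\ell_v\ne0$, and a settled pair gets $y_{uv}=\operatorname{sign}(\ell_v-\ell_u)$. Every pair is settled exactly once. The *charge* of a call is the sum of $h_e(y_e)$ over the pairs it settles.

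**Lemma 2.1.** *Suppose that pivots are chosen uniformly, and that there are numbers $F_p(e)$, for $p\notin e$, with the following properties.*

*(a) Given the past and the pivot $p$, the expected charge of a call on $V$ is at most $\sum_{e\subseteq V\setminus\{p\}}F_p(e)$.*

*(b) Every triple satisfies $F_u(vw)+F_v(uw)+F_w(uv)\le0$.*

*Then $E\|y-x\|\le\alpha\|z-x\|$.*

**Proof.** Average (a) over $p\in V$ and group the terms by triples. By (b), each call has nonpositive expected charge given the past. Now sum over the calls. □

The Bucket Pivot Algorithm chooses pivots uniformly. With $\tau=2\beta\in(0,1)$, let $X_e=\operatorname{sign}(x_e)$ if $|x_e|>\tau$, and $X_e=0$ otherwise. The labels are $\ell_u=X_{pu}$.

For the upper bound, take $\alpha-1=\max\{\frac2\tau,\frac4{1-\tau}\}$ in general and $\alpha-1=\max\{\frac2\tau,\frac2{1-\tau}\}$ under the triangle inequality. In both settings
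$$h_e(r)\le|r-z_e|-(\alpha-1)\delta_e,\qquad(\alpha-1)\delta_e\ge2|X_e-z_e|. \tag{1}$$
Indeed, $\delta_e\ge\min\{\tau,1-\tau\}$ if $|X_e-z_e|=1$. If $|X_e-z_e|=2$, we use $\delta_e\ge1$ and $\alpha-1\ge4$.

In particular $h_e(X_e)\le0$, so pairs containing the pivot have nonpositive charge. Thus (a) holds if we let $F_p(e)=h_e(y_e)$ when $p$ settles $e$, and $F_p(e)=0$ otherwise.

For (b), read the entries of a triple around a cycle. If $X$ is a bucket order on the triple, every settled pair gets $y_e=X_e$, and we are done. Otherwise, up to rotation and sign, $X$ is one of the vectors below. Each pivot settles the opposite pair, and $y$ lists the three resulting values. Norms here refer to the triple.

| $X$ | $y$ | $\lVert y-z\rVert$ |
|---|---|---|
| $(1,1,1)$ | $(-1,-1,-1)$ | $3+z_1+z_2+z_3$ |
| $(1,1,0)$ | $(-1,-1,-1)$ | $3+z_1+z_2+z_3$ |
| $(1,0,0)$ | $(0,-1,-1)$ | $2+\lvert z_1\rvert+z_2+z_3$ |

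By (1), it suffices that $\|y-z\|\le2\|X-z\|$. In the third row this holds with equality if $z=0$. If $z_1=-1$, then $\|y-z\|\le5$ and $\|X-z\|\ge3$. If $z_2=-1$, then $\|y-z\|\le2+|z_3|$ and $\|X-z\|\ge1+|z_3|$. The case $z_3=-1$ is symmetric.

In the first two rows $\|y-z\|\le4$, and $\|X-z\|\ge2$ except when $X=(1,1,0)$ and $z=(1,1,-1)$. In that case $\delta_3=1+x_3\ge1-\tau$. Under the triangle inequality we have moreover
$$\delta_1+\delta_2+\delta_3=3-x_1-x_2+x_3\ge2+2x_3\ge2(1-\tau).$$
So $(\alpha-1)(\delta_1+\delta_2+\delta_3)\ge4$ in both settings, and (b) follows from the first inequality in (1).

Three examples give matching lower bounds as $n\to\infty$. All unspecified pairs have entry 0.

*Example 1.* Take $2n$ items and give each pair of a perfect matching the entry $\xi\in(\tau,1]$. A single bucket costs $n\xi$. Any pivot separates its partner from all other items and ties the rest, at cost at least $(n-1)(2+\xi)$. Letting $\xi\downarrow\tau$ gives the bound $1+2/\tau$.

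*Example 2.* Take items $u_1,\dots,u_n,v_1,\dots,v_n$, with $x_{u_iv_i}=\tau$ and $x_{u_iv_j}=1$ for $i\ne j$. The two obvious buckets cost $n(1-\tau)$. Any first pivot draws its partner into its own bucket, and the output costs at least $(n-1)(2+1-\tau)$. This gives $1+2/(1-\tau)$.

*Example 3.* Take items $u,v$ and a set $W$ of $n$ further items. Let $x_{uv}=\xi\in[0,\tau]$ and $x_{uw}=x_{wv}=1$ for $w\in W$. The order $\{u\},W,\{v\}$ costs $1-\xi$, and it is returned if the first pivot lies in $W$. Otherwise $u$ and $v$ are tied, and the cost is at least $2n$. The expected cost is thus at least $\frac n{n+2}(1-\xi+4)$. Taking $\xi=\tau$ gives $1+4/(1-\tau)$.

Examples 1 and 2 satisfy the triangle inequality. We have proved the following.

**Theorem 2.2.** *For $0<\beta<\frac12$, the ratio of the Bucket Pivot Algorithm is exactly $1+\max\{\frac1\beta,\frac4{1-2\beta}\}$. It is 9 at $\beta=\frac14$, and its minimum is 7, at $\beta=\frac16$.*

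**Theorem 2.3.** *Under the triangle inequality, the ratio for $0<\beta<\frac12$ is exactly $1+\max\{\frac1\beta,\frac2{1-2\beta}\}$. Its minimum is 5, at $\beta=\frac14$. The lower bound holds even for the best sequence of pivots.*

## 3. General pivot algorithms and their limits

Consider any pivot algorithm with a finite ratio, and suppose that the first row it reads has integer entries. This row is also a row of some bucket order. On that input the optimum is 0, so the algorithm must use the labels $\ell_u=x_{pu}$ with probability 1. Having read nothing else, it uses these labels on the actual input as well.

In Example 1 with $\xi=1$, this first split already forces cost at least $3(n-1)$, while the optimum is at most $n$.

In Example 3 with $\xi=0$, assign the roles of $u$ and $v$ at random. The first pivot is chosen before any entry is read, so it is $u$ or $v$ with probability $2/(n+2)$. For some assignment the expected cost is therefore at least $5n/(n+2)$, while the optimum is at most 1.

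**Theorem 3.1.** *Every pivot algorithm has ratio at least 5, and at least 3 on inputs satisfying the triangle inequality.*

Call a pivot algorithm *entrywise* if its pivots are uniform and, given the past and the pivot $p$, the distribution of each label $\ell_u$ is a fixed function of $x_{pu}$. The labels of different items may be correlated in any way.

Suppose that such an algorithm has ratio at most $\alpha=3.05$ under the triangle inequality. Inputs with two items show that $\ell_u=x_{pu}$ whenever $x_{pu}$ is an integer. Let $q$ and $q'$ be the probabilities of the label 0 at the entries $\frac78$ and $-\frac78$.

First let one pair have entry $\frac78$ and all others entry 0. If the first pivot is outside the pair, the cost is $\frac78$. If it is in the pair and its partner gets a nonzero label, the cost is at least $m-2$. The expected cost is thus at least $\frac{m-2}m(\frac78+2-q-q')$, while the optimum is at most $\frac78$. Letting $m\to\infty$ gives
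$$q+q'\ge2-\tfrac78(\alpha-1)=0.20625. \tag{2}$$

Next take a chain of $n$ items, with $x_{uw}=1$ whenever $u$ precedes $w$. Add an item $v$ with $x_{uv}=\frac78$ for every $u$ in the chain. The triangle inequality holds. Let $z$ be the chain followed by $v$. We assume $q\ge q'$; otherwise we reverse all signs. Consider a call containing $v$ and chain items $u$ before $w$, and the expected charge of the pair opposite each of these three pivots.

- Pivot $u$ either leaves $wv$ unsettled or, with probability at least $q$, puts $v$ before $w$. The expected charge is at least $q(15-\alpha)/8=1.49375\,q$.
- Pivot $w$ either leaves $uv$ unsettled or puts $u$ before $v$. The charge is at least $(1-\alpha)/8=-0.25625$.
- Pivot $v$ charges $uw$ a nonnegative amount. The amount is at least 1 on each of the disjoint events $\{\ell_u=0,\ \ell_w\le0\}$ and $\{\ell_u=1,\ \ell_w\ne1\}$. The two labels have the same distribution, so the second event has probability $\Pr(\ell_u\ne1,\ell_w=1)\ge\Pr(\ell_u=0,\ell_w=1)$. Hence the expected charge is at least $\Pr(\ell_u=0)=q'$.

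By (2) and $q\ge q'$, the three terms add up to at least $1.246875\cdot0.20625-0.25625$, which exceeds $\gamma=0.0009$.

A chain pivot charges nothing to chain pairs, and no pair has charge below $-\frac12$. So a call containing $v$ and $j$ chain items has expected charge at least
$$\frac{\gamma\binom j2-j}{j+1}.$$
This bound is always at least $-1$, is nonnegative for $j$ beyond a constant, and tends to infinity with $j$. Calls without $v$ have charge 0. The calls with $v$ have strictly decreasing values of $j$, starting from $n$. For large $n$ the total expected charge is therefore positive. Thus $E\|y-x\|>\alpha\|z-x\|$, a contradiction.

**Theorem 3.2.** *Every entrywise pivot algorithm has ratio greater than 3.05 on inputs satisfying the triangle inequality.*

## 4. An optimal pivot algorithm and its analysis

Algorithm 1 first rounds the pivot's row with a common random shift. This can put items with large entries into the pivot's bucket. The first instance behind Theorem 3.2 shows that an isolated item of this kind must sometimes stay there. The second shows that keeping many of them is expensive. The algorithm therefore moves such items out together, with a probability that increases with their share of the bucket.

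```
 1: SP(V, x)
 2: if V = ∅ then RETURN ∅
 3: Pick p ∈ V and θ ∈ (0,1) uniformly and independently.
 4: for all u ∈ V do ℓ_u ← ⌈x_pu − θ⌉        {preliminary labels}
 5: A ← ∅
 6: if θ > 7/8 then A ← {u ∈ V : ℓ_u = 0 and x_pu > 1/2}
 7: if θ < 1/8 then A ← {u ∈ V : ℓ_u = 0 and x_pu < −1/2}
 8: N ← {u ∈ V : ℓ_u = 0} \ (A ∪ {p})
 9: if |A| ≥ 2 then, with probability (|A|−1)/(|A|−1+2|N|),
10:     set ℓ_u ← sign(x_pu) for all u ∈ A    {one coin for all of A}
11: Let L, S, R be the sets of items with labels −1, 0, 1.
12: RETURN order (SP(L, x), S, SP(R, x))
```
**Algorithm 1.** The Shifted Pivot Algorithm.

A pair stays unsettled only if its two entries in the pivot's row are both positive or both negative. In any triple this happens for at most two pivots. A call on $n$ items thus leaves at most $\frac2n\binom n3\le\frac23\binom n2$ pairs unsettled in expectation. The expected recursion depth is therefore $O(\log m)$, and the expected number of operations is $O(m\log m)$.

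We apply Lemma 2.1 with $z$ optimal and $\alpha\in\{3,5\}$. Write $\bar a=1-a$ and $a_+=\max\{a,0\}$. The preliminary labels satisfy
$$E|\ell_u-x_{pu}|=2|x_{pu}|(1-|x_{pu}|)\le2\delta_{pu},$$
and line 10 only decreases $|\ell_u-x_{pu}|$. So pairs containing the pivot have nonpositive expected charge.

For the other pairs, the difficulty is that the probability in line 9 depends on the whole row. We remove this dependence by adding a term of mean zero. Put $\sigma_e=1$ if $z_e\ne0$, and $\sigma_e=-1$ if $z_e=0$. Let $I$ indicate that line 10 is executed. Given $p$ and $\theta$, the variable
$$Z=\Big(\sum_{v\in A}\sigma_{pv}\Big)\Big(I\,|N|-(1-I)\frac{|A|-1}2\Big)$$
has expectation 0. It is also a sum over pairs. A pair with $v\in A$ and $w\in N$ contributes $I\sigma_{pv}$, and a pair $v,w\in A$ contributes $-(1-I)(\sigma_{pv}+\sigma_{pw})/2$.

Add these contributions to the charges of the pairs. Define the *score* of a pair $e=vw$ not containing $p$ as the larger of its two totals for $I=0$ and $I=1$. The *outcome* of $e$ is the value that the preliminary labels would give it, and outcome 0 is a *tie*. A pair with outcome $r$ has score $h_e(r)$, and a pair left unsettled by the preliminary labels has score 0, with three exceptions:

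- If $v\in A$ and $w\in N$, the score is $\max\{h_e(0),\,h_e(r')+\sigma_{pv}\}$, where $r'$ is the value that $e$ gets when $v$ is moved.
- If $v,w\in A$, the score is $\big(h_e(0)-(\sigma_{pv}+\sigma_{pw})/2\big)_+$.
- If $v\in A$ and $w$ has preliminary label $\operatorname{sign}(x_{pv})$, the score is $h_e(r)_+$.

The score depends only on $\theta$ and the triple $\{p,v,w\}$. Let $F_p(e)$ be its mean over $\theta$. Then (a) holds, and it remains to prove (b).

**Lemma 4.1.** *For every triple, $F_u+F_v+F_w\le0$ when $\alpha=5$. If the triple satisfies the triangle inequality, this also holds when $\alpha=3$.*

**Proof.** Scores do not increase when $\alpha$ or any $\delta_e$ increases. So we take $\alpha=3$, except in two subcases where the triangle inequality fails.

Orient the three pairs so that their entries are nonnegative. We index $z$, $\delta$ and $\sigma$ by the names of the entries. Reversing all signs and replacing $\theta$ by $1-\theta$ is a symmetry of the scores, up to events of probability zero.

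**Cyclic orientation.** Let $a=x_{uv}$, $b=x_{vw}$ and $c=x_{wu}$. Put $K=a+b+c$ and $\Delta=\delta_a+\delta_b+\delta_c$. Pivot $v$ ties $wu$ with probability $(1-a-b)_+$, and otherwise gives it the outcome $-1$. Only the first exception can occur, and so
$$F_v\le c+\min\{1,a+b\}-\alpha\delta_c+2(1-a-b)_+ .$$
The last term can be omitted unless one of $a,b$ exceeds $\frac12$ and has $\sigma=1$. The same bounds hold cyclically for the other pivots.

Let $K\le1$. Then $\Delta\ge K$, since either $z=0$ or some coordinate of $z$ is $-1$. If all three last terms can be omitted, the sum is at most $3K-3\Delta\le0$.

Otherwise, say $a>\frac12$ and $z_a\ne0$. Then $b,c<\frac12$, so $\delta_b\ge b$ and $\delta_c\ge c$. Only two last terms are needed, and they total at most $4\bar a$. If $z_a=1$, then $z_b$ or $z_c$ is $-1$, so $\Delta\ge\bar a+1+b+c=K+2\bar a$. If $z_a=-1$, then $\Delta\ge K+1\ge K+2\bar a$. The sum is thus at most $4\bar a-6\bar a\le0$.

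Let $K>1$, so that $\alpha=5$. If $z=0$, the sum is at most $3K-5K$. Otherwise, say $z_c=-1$. The sum is at most
$$K+3+(1-a-b)_++(1-b-c)_++(1-a-c)_+-5(1+c).$$
The three positive parts are at most $c$, $\bar b$ and $\bar a$, respectively. The sum is therefore at most $-3c\le0$.

**Transitive orientation.** Let $s=x_{uw}$, $t=x_{wv}$ and $g=x_{uv}$. The triangle inequality is equivalent to $\bar g\le\bar s+\bar t$.

Pivot $w$ ties $uv$ with probability $(1-s-t)_+\le\bar s\bar t$, and otherwise gives the outcome 1. A tie scores $h(0)$, except on an event of probability at most $\frac18$. There it scores $\max\{h(0),h(1)+\sigma\}$, with $\sigma=\sigma_s$ or $\sigma=\sigma_t$.

Pivot $u$ gives $wv$ the outcomes $1$, $0$ and $-1$ with probabilities $(g-s)_+$, $\min\{\bar s,\bar g\}$ and $(s-g)_+$. The last two add up to $\bar g$, and all three add up to $\max\{\bar s,\bar g\}$. Note that $(s-g)_+\le s\bar g$. Call the tie *special* if $\theta>\frac78$. Other ties score $h(0)$, and the remaining scores are as follows.

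| Condition | Special tie | Outcome $\pm1$ |
|---|---|---|
| $s,g\le\frac12$ | $h(0)$ | $h(\pm1)$ |
| $s\le\frac12<g$ | $\max\{h(0),h(1)+\sigma_g\}$ | $h(\pm1)$ |
| $g\le\frac12<s$ | $\max\{h(0),h(-1)+\sigma_s\}$ | $h(\pm1)$ |
| $s,g>\frac12$ | $(h(0)-(\sigma_s+\sigma_g)/2)_+$ | at most $h(\pm1)_+$ |

Pivot $v$ acts on $uw$ in the same way, with $s$ and $t$ exchanged and $\theta$ replaced by $1-\theta$. For a pair with entry $\xi\ge0$ and $\alpha=3$, the values of $h$ are:

| $z_e$ | $h(1)$ | $h(0)$ | $h(-1)$ |
|---|---|---|---|
| $1$ | $-2\bar\xi$ | $1-4\bar\xi$ | $2-4\bar\xi$ |
| $0$ | $1-4\xi$ | $-2\xi$ | $1-2\xi$ |
| $-1$ | $-2-4\xi$ | $-3-2\xi$ | $-2-2\xi$ |

If $z_g=1$, a tie at pivot $w$ scores at most $1-2\bar g$. Hence in that case
$$F_w\le\bar s\bar t-2\bar g. \tag{3}$$

Write $z=(z_s,z_t,z_g)$. If $z_g$ is the only zero coordinate, then $z=(1,-1,0)$ up to symmetry. In all other cases, replace each coordinate by its absolute value. This preserves every $\sigma_e$ and increases no $\delta_e$, so no score decreases. Up to symmetry, four cases remain.

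*Case 1: $z=(0,0,0)$.* Every $\sigma_e$ is $-1$. If $s,t,g>\frac12$, all scores are nonpositive, so assume otherwise. Since $h(r)\le|r|-2\xi$, we have $F_w\le s+t-2g$. If $\min\{s,g\}\le\frac12$, then
$$F_u\le|s-g|-2t(1-\min\{s,g\})\le s+g-2t.$$
If $s,g>\frac12$, then $t\le\frac12$ and $F_u\le1-2t\le s+g-2t$ again. Likewise $F_v\le t+g-2s$. The three bounds sum to 0.

*Case 2: $z=(0,1,1)$.* Here $\sigma_s=-1$ and $\sigma_t=\sigma_g=1$.

Suppose first that $\min\{s,g\}\le\frac12$. At pivot $u$, outcome $r$ scores at most $1-r-2\bar t$, so
$$F_u\le\bar g+s\bar g-2\bar s\bar t.$$
At pivot $v$, the outcomes $\pm1$ score at most $1-2s$ and ties at most $2-2s$. This includes the situation $t,g>\frac12$, because then $s\le\frac12$. Hence
$$F_v\le\bar g+\bar t-2s\max\{\bar g,\bar t\}\le\bar s(\bar g+\bar t).$$
These two bounds and (3) sum to 0.

If $s,g,t>\frac12$, then $F_w=-2\bar g$ and $F_v\le0$. At pivot $u$ only the outcomes 0 and $-1$ can have positive score, and it is at most 2. So $F_u\le2\bar g$.

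If $s,g>\frac12\ge t$, all scores at pivot $u$ are nonpositive. At pivot $v$, outcome 1 scores $1-4s<-1$ and ties score at most 0. So $F_v\le-(g-t)=\bar g-\bar t$. By (3) the sum is at most $-\bar g$.

*Case 3: $z=(1,-1,0)$.* Here $\sigma_s=\sigma_t=1$ and $\sigma_g=-1$.

Let $g\le\frac12$. Nonzero outcomes score at most $1-2g$ at pivot $w$ and at most $-2-2t$ at pivot $u$. At either pivot a tie has probability at most $\bar s$ and exceeds that bound by at most 1. Thus
$$F_w\le1-2g+\bar s,\qquad F_u\le-(2+2t)\bar g+\bar s.$$
At pivot $v$, a special tie exceeds $h(0)$ only if $t>\frac12$. It then adds at most $2\cdot\frac18\le t\bar g$ to the mean. So
$$F_v\le\bar g(1-4\bar s)+(t-g)_++t\bar g\le\bar g(1-4\bar s+2t).$$
The sum is at most $-g+2\bar s(1-2\bar g)\le0$.

Let $g>\frac12$. Then $F_u\le0$. At pivot $w$, outcome 1 has probability at least $s$ and score below $-1$, while ties score at most 0. So $F_w\le-s$. At pivot $v$ only the outcomes 0 and $-1$ can have positive score, and it is at most $(2-4\bar s)_+\le2s$. So $F_v\le2s\bar g\le s$.

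*Case 4: $z=(1,1,1)$.* Every $\sigma_e$ is 1. In (i)–(iii) we assume $\bar g\le\bar s+\bar t$.

(i) Let $g\le\frac12$, and first score every tie by $h(0)$. Then pivot $w$ contributes at most $-2\bar g$. Since $(s-g)_+\le\bar t$, pivot $u$ contributes at most
$$\bar g(1-4\bar t)+(s-g)_+\le\bar g-\bar t.$$
Likewise pivot $v$ contributes at most $\bar g-\bar s$. The total is at most $-\bar s-\bar t\le-\bar g\le-\frac12$.

The true scores of the ties add at most $2\cdot\frac18$ per pivot. They affect pivot $u$ only if $s>\frac12$, and pivot $v$ only if $t>\frac12$. When both conditions hold, pivot $w$ has no ties. So they add at most $\frac12$ in all.

(ii) Let $g>\frac12$ and $\min\{s,t\}\le\frac12$, say $s\le\frac12$. At pivot $u$, outcome $-1$ is impossible and ties score at most $1-2\bar t$. So $F_u\le\bar g-2\bar s\bar t$. If $t\le\frac12$, the same argument gives $F_v\le\bar g$. If $t>\frac12$, all scores at pivot $v$ are nonpositive. By (3) the sum is at most $-\bar s\bar t$.

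(iii) Let $s,t,g>\frac12$. This is the case for which line 10 is needed. We have $F_w=-2\bar g$. Choose $s_0\in[0,\bar s]$ and $t_0\in[0,\bar t]$ with $s_0+t_0=\bar g$, and put $\mu=\min\{\bar s,\bar g\}\ge s_0$.

At pivot $u$, outcome 1 and special ties score at most 0. Outcome $-1$ has probability $\bar g-\mu$ and score $2(1-2\bar t)$. The other ties have probability $(\mu-\frac18)_+$ and score at most $1-2\bar t$. Therefore
$$\begin{aligned}F_u&\le(1-2\bar t)\big[2(\bar g-\mu)+(\mu-\tfrac18)_+\big]\\&\le(1-2t_0)\big[2t_0+(s_0-\tfrac18)_+\big]\\&\le2t_0-4t_0^2+4s_0^2.\end{aligned}$$
The second step uses that the bracket decreases in $\mu$, and the third uses $(s_0-\frac18)_+\le4s_0^2$. Symmetrically $F_v\le2s_0-4s_0^2+4t_0^2$. Hence $F_u+F_v\le2\bar g=-F_w$.

(iv) Finally let $\bar g>\bar s+\bar t$, so that $\alpha=5$. Then $s+t>1$ and $F_w=-4\bar g$. Since $s>g$, pivot $u$ has only the outcomes 0 and $-1$, and $h(0)\le h(-1)=2-6\bar t$.

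If $g>\frac12$, all its scores are at most 2, so $F_u\le2\bar g$. If $g\le\frac12$, then
$$F_u\le\bar g(2-6\bar t)+\bar s\le2\bar g-3\bar t+\bar s.$$
Adding the symmetric bound for $F_v$ gives $F_u+F_v\le4\bar g$ in either situation. □

Lemmas 2.1 and 4.1, together with Theorem 3.1, give the main result.

**Theorem 4.2.** *Algorithm 1 uses $O(m\log m)$ operations in expectation. Its ratio is exactly 5 on general inputs and exactly 3 on inputs satisfying the triangle inequality. Both ratios are the best possible for pivot algorithms as defined in Section 1.*

We do not know the exact best ratio of entrywise algorithms under the triangle inequality.

## References

[1] N. Ailon, Aggregation of partial rankings, p-ratings and top-m lists, Algorithmica 57 (2010) 284–300.

[2] N. Ailon, M. Charikar, A. Newman, Aggregating inconsistent information: ranking and clustering, Journal of the ACM 55 (5) (2008), Article 23.

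[3] N. Ailon, M. Mohri, An efficient reduction of ranking to classification, arXiv:0710.2889, 2007.

[4] J.A. Aledo, C. Domínguez, J. de D. Jaime-Alcántara, M. Landete, An optimization-based approach to ranking aggregation with weak order outputs, arXiv:2511.19345, 2025.

[5] J.A. Aledo, J.A. Gámez, A. Rosete, Utopia in the solution of the Bucket Order Problem, Decision Support Systems 97 (2017) 69–80.

[6] S. Chawla, K. Makarychev, T. Schramm, G. Yaroslavtsev, Near optimal LP rounding algorithm for correlation clustering on complete and complete k-partite graphs, in: Proceedings of the 47th ACM Symposium on Theory of Computing, 2015.

[7] N. Fischer, E. Kipouridis, J. Klausen, M. Thorup, A faster algorithm for constrained correlation clustering, arXiv:2501.03154, 2025.

[8] A. Gionis, H. Mannila, K. Puolamäki, A. Ukkonen, Algorithms for discovering bucket orders from data, in: Proceedings of the 12th ACM SIGKDD International Conference on Knowledge Discovery and Data Mining, 2006, pp. 561–566.

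[9] S. Kenkre, A. Khan, V. Pandit, On discovering bucket orders from preference data, in: Proceedings of the SIAM International Conference on Data Mining, 2011.

[10] C. Kenyon-Mathieu, W. Schudy, How to rank with few errors, in: Proceedings of the 39th ACM Symposium on Theory of Computing, 2007, pp. 95–103.

[11] A. Ukkonen, K. Puolamäki, A. Gionis, H. Mannila, A randomized approximation algorithm for computing bucket orders, Information Processing Letters 109 (2009) 356–359.
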